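\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\Adv}{\mathsf{Adv}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\cV}{\mathcal V}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sym}{sym}
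\DeclareMathOperator{\prof}{prof}
\DeclareMathOperator{\dfc}{def}

\title{A Sharp Low-Degree Threshold for\\ Every Pair of Planted Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the sharp low-degree threshold for testing between any two finite block models observed in Gaussian noise. At each signal strength, state evolution assigns to a model a \emph{recoverable quotient}, obtained by merging the labels that message passing cannot tell apart. The threshold is the signal strength at which the two quotients stop being isomorphic. Below it, the advantage of polynomials of degree up to $n^{1/50}$ is bounded. Above it, a polynomial of polylogarithmic degree strongly separates the two laws, and a polynomial-time test has vanishing error. The theorem needs no assumption of symmetry, positivity or genericity, and both models may contain large amounts of recoverable structure. We also give an explicit bound for weak testing and extend the lower bound to stochastic block models of diverging degree.
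\end{abstract}

\section{Introduction}

Many inference problems on large random matrices and graphs become tractable at a precise signal strength, and for two tasks there is a general recipe for finding it. For \emph{detection} of a planted model against pure noise, one computes the Kesten--Stigum threshold~\cite{DKMZ11}, which low-degree polynomials confirm~\cite{HS17,KWB22}. For \emph{recovery} of the planted signal, one follows the state evolution of approximate message passing (AMP)~\cite{LKZ17}. This prediction has now been matched by low-degree lower bounds in the rank-one case~\cite{MW25,Li26,FJSW26}.

There has been no such recipe for \emph{planted-vs-planted} testing, where both hypotheses contain structure. This is the form taken by questions of model selection, such as the number of communities, the rank of a signal, or whether a community splits further. Skeja, Guti\'errez Espinoza, Skerman and Wein~\cite{SGSW26} recently found the first sharp low-degree threshold of this kind. They tested $\ell$ against $\ell'$ small communities of equal size and strength, and found that the threshold equals a recovery threshold. Their result raises a general question. Given two arbitrary planted models, is there a sharp threshold for distinguishing them, where is it, and must it be a recovery threshold? We answer this for all finite block models in Gaussian noise.

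\subsection{Main contributions}

\begin{definition}[Gaussian block model]
A \emph{block model} $\cM=(\Omega,\pi,K)$ consists of a finite label set $\Omega$, a probability vector $\pi$ with positive entries, and a symmetric matrix $K\in\R^{\Omega\times\Omega}$. Draw $\theta_1,\dots,\theta_n$ independently from $\pi$, and let $\Theta\in\{0,1\}^{n\times\Omega}$ have rows $e_{\theta_i}^\top$. For $\lambda>0$, let $\PP_{\rm GBM}(n,\cM,\lambda)$ be the law of
\[
Y=\frac{\lambda}{\sqrt n}\,\Theta K\Theta^\top+Z,
\]
where $Z$ is an independent GOE matrix, with variance $1$ off the diagonal and $2$ on it.
\end{definition}

Equivalently, these are the spiked Wigner models of arbitrary finite rank whose prior has finite support. Two block models are \emph{isomorphic} if they agree after a bijection of labels. Throughout, the models and $\lambda$ are fixed and $n\to\infty$.

The threshold is defined by a finite-dimensional recursion. Given a matrix $Q\succeq0$, draw $a\sim\pi$ and observe $Q^{1/2}e_a+g$ with $g\sim N(0,I)$. Let $m\in\R^\Omega$ be the posterior law of $a$, write $\E_Q$ for expectation in this experiment, and put
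\[
S(Q)=\E_Q[mm^\top],\qquad \Phi(Q)=\lambda^2KS(Q)K .
\]
The iteration $Q\mapsto\Phi(Q)+\eps I$, started at $0$, increases to a limit $Q_\lambda^\eps$. Let $Q_\lambda=\lim_{\eps\downarrow0}Q^\eps_\lambda$. This is the state evolution of Bayes AMP with vanishing side information. Let $\cP_\lambda$ be the partition of $\Omega$ in which $a$ and $b$ share a class when $Q_\lambda e_a=Q_\lambda e_b$.

A partition $\cP$ is \emph{equitable} if, for each class $P$, the average $\E_{b\sim\pi}[K_{ab}\mid b\in P]$ depends on $a$ only through its class. These averages and the class masses then define a block model $\cM/\cP$, called a \emph{quotient} of $\cM$. The partition $\cP_\lambda$ is always equitable (Lemma~\ref{lem:quot}).

\begin{definition}[Recoverable quotient]
The \emph{recoverable quotient} of $\cM$ at strength $\lambda$ is $\cM_\lambda=\cM/\cP_\lambda$. For two block models, let
\[
\lambda_*=\lambda_*(\cM,\cM')=\inf\{\lambda>0:\ \cM_\lambda\not\cong\cM'_\lambda\}\in[0,\infty].
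\]
\end{definition}

\subsubsection{Results}

Lower bounds are stated for the degree-$D$ advantage
\[
\Adv_{\le D}(\PP,\QQ)=\sup_{\deg f\le D}\frac{\E_\PP f}{\sqrt{\E_\QQ f^2}}.
\]

\begin{theorem}[Strong testing]\label{thm:main}
Let $\cM,\cM'$ be any two block models, and let $\QQ=\PP_{\rm GBM}(n,\cM,\lambda)$ and $\PP=\PP_{\rm GBM}(n,\cM',\lambda)$.
\begin{enumerate}
\item[(i)] \emph{(Lower bound).} If $\lambda<\lambda_*$ and $D\le n^{1/50}$, then $\Adv_{\le D}(\PP,\QQ)=O(1)$.
\item[(ii)] \emph{(Upper bound).} If $\lambda>\lambda_*$, then a polynomial of degree $(\log n)^{O(1)}$ strongly separates $\PP$ and $\QQ$. Moreover, a randomized test with vanishing error runs in polynomial time in real arithmetic.
\end{enumerate}
\end{theorem}

As $\lambda$ grows, $\cP_\lambda$ becomes finer, so it changes at most $|\Omega|-1$ times. These are the points at which state evolution predicts that a new distinction between labels becomes weakly recoverable. A threshold $\lambda_*\in(0,\infty)$ must be such a point for one of the two models. In this sense every planted-vs-planted threshold is a recovery threshold. It need not be the first one, and it need not be a point at which an eigenvalue of $Y$ leaves the bulk; see Section~\ref{sec:ex}.

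Below the threshold, the advantage is controlled by cycles. For classes $P_1,\dots,P_k$ of $\cP_\lambda$, let
\[
t_\cM(P_1,\dots,P_k)=\E[K_{a_1a_2}K_{a_2a_3}\cdots K_{a_ka_1}],\qquad a_j\sim\pi(\cdot\mid P_j)\text{ independent}.
\]

\begin{theorem}[Weak testing]\label{thm:weak}
For almost every $\lambda<\lambda_*$, every identification of $\cM_\lambda$ with $\cM'_\lambda$, and $D\le n^{1/50}$, we have $\Adv^2_{\le D}(\PP,\QQ)\le e^{\Xi}+o(1)$, where
\[
\Xi=\sum_{k\ge1}\frac{\lambda^{2k}}{2k}\,\E\Big[\Big(\sum_{P_1,\dots,P_k}(t_\cM-t_{\cM'})(P_1,\dots,P_k)\prod_{j=1}^km_j(P_j)\Big)^2\Big]<\infty
\]
and the $m_j$ are independent posteriors at $Q_\lambda$. In particular, if $t_\cM=t_{\cM'}$, then no polynomial of degree $D$ weakly separates $\PP$ and $\QQ$.
\end{theorem}

The lower bound of Theorem~\ref{thm:main} also holds for stochastic block models of diverging degree (Corollary~\ref{cor:sbm}). We do not prove the upper bound for graphs, treat $\lambda=\lambda_*$, or optimize either degree bound. Since our models are fixed, the vanishing-density regime of~\cite{SGSW26} appears only as a limit.

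\subsubsection{Framework and proof ideas}

Both bounds pass to a \emph{centered} model, in which $\Theta$ is replaced by its deviation $\Delta$ from the posterior mean at $Q_\lambda$.

For the lower bound, we give the tester $O(\log n)$ rounds of Gaussian side information about the recoverable classes. We then build the GOE noise out of the noise in that side information. This is arranged so that, given the side information, the labels are exactly independent and the part of $Y$ that is linear in $\Delta$ almost cancels. A cumulant bound, which is lossy for the original model, then reaches the threshold. Diagrams with leaves vanish, cycles give $e^\Xi$, and the rest is negligible.

For the upper bound, AMP alone can stall at a sequence of unstable fixed points. At each of them we form the centered model and use a spectral method to split one class of the current partition. This produces a short list of candidate labelings, and we check on held-out noise whether one of them exhibits $\cM_\lambda$ as a quotient. The procedure is a bounded-depth composition of polynomials and analytic functions, so it can be approximated by one polynomial.

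\subsection{Related Work}

\paragraph*{Planted-vs-planted testing}
Thresholds that do not identify the leading constant were obtained in~\cite{RSWY23,KVWX23,CGGV25}. The closest work is~\cite{SGSW26}, whose observation that tree moments agree while cycles carry the signal was our starting point. We use the cumulant bound of~\cite{SW22} in the planted-vs-planted form of~\cite{RSWY23}. Bollob\'as and Riordan~\cite{BR11} asked, without computational constraints, when two kernels give similar sparse random graphs. Having a common equitable quotient is known as fractional isomorphism~\cite{GR22}.

\paragraph*{Relation to low-degree recovery}
For rank-one estimation, AMP is optimal among polynomials of constant degree~\cite{MW25}, of degree $o(n^{1/60})$~\cite{Li26}, and, at stable fixed points, of degree $o(n)$~\cite{FJSW26}. The last two papers extend the duality method of~\cite{SW25}. The idea of taking cumulants conditionally on a Gaussian channel tuned to the AMP fixed point is due to Li~\cite{Li26}. There the channel is independent of the matrix noise, and trees must be summed. Here the two are coupled, which removes the trees. The estimation bounds in these papers do not bound a testing advantage.

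\paragraph*{Message passing and spectral methods}
We use Gaussian conditioning~\cite{Bol14,BM11} and the orthogonalized form of AMP~\cite{MWu24}. Our spectral matrix is a matrix-weighted analogue of the Bethe Hessian~\cite{SKZ14} and of the matrices in~\cite{MKK24,BCSvH}; we analyze it with a theorem of~\cite{BCSvH}. Successive instabilities of state evolution were studied for multi-index models in~\cite{TDD25}. Turning an estimator into a test by cross-validation appears in~\cite{DHSS25}.

\subsection{Organization}
Section~\ref{sec:frame} develops the properties of recoverable quotients. Section~\ref{sec:gbm} proves the two theorems and computes examples. Section~\ref{sec:sbm} treats graphs. The longer technical proofs are in Appendix~\ref{app}.

\section{State-Evolution Framework for Planted-vs-Planted Testing}\label{sec:frame}

\subsection{Low-Degree Testing Criteria}

A polynomial $f$ \emph{strongly separates} $\PP$ and $\QQ$ if its standard deviation under each law is $o(|\E_\PP f-\E_\QQ f|)$. It \emph{weakly separates} them if this holds with $O$ in place of $o$. The bounds $\Adv_{\le D}=O(1)$ and $\Adv_{\le D}=1+o(1)$ exclude strong and weak separation in degree $D$, respectively; see~\cite[Lemma 2.2]{SGSW26}.

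\begin{lemma}\label{lem:tools}
\begin{enumerate}
\item[(a)] Applying an affine map and adding independent Gaussian noise, in the same way under both laws, does not increase $\Adv_{\le D}$. In particular, the advantage is nondecreasing in $\lambda$.
\item[(b)] If $\xi$ has the same law under $\PP$ and $\QQ$, then $\Adv^2_{\le D}(\PP,\QQ)\le\E_\xi\Adv^2_{\le D}(\PP(\cdot\mid\xi),\QQ(\cdot\mid\xi))$.
\item[(c)] Suppose the observation is $X+Z$, with $X$ bounded and $Z$ an independent standard Gaussian vector. Define symmetric tensors $F_d$ by
\[
F(t)=\frac{\E_\PP e^{\langle t,X\rangle}}{\E_\QQ e^{\langle t,X\rangle}}=\sum_d\frac{\langle F_d,t^{\otimes d}\rangle}{d!}.
\]
Then $\Adv^2_{\le D}\le\sum_{d\le D}\langle F_d,F_d\rangle/d!$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), average $f$ over the added noise and use Jensen's inequality. Part (b) is Cauchy--Schwarz. For (c), let $g(z)=\E_\QQ f(X+z)$. Taylor's formula gives $\E_\PP f(X+z)=F(\nabla)g(z)$. Hence $\E_\PP f=\sum_{d\le D}\langle F_d,g_d\rangle/d!$, where $g_d=\E\nabla^dg(Z)$. By Jensen's inequality and the Hermite expansion, $\E_\QQ f^2\ge\E g(Z)^2=\sum_d\langle g_d,g_d\rangle/d!$. Now apply Cauchy--Schwarz.
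\end{proof}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sym(X)=X+X^\top$. Symmetric $n\times n$ matrices carry the inner product $\langle s,t\rangle=\frac12\tr(st)$, with norm $|\cdot|$. For this inner product the GOE is a standard Gaussian vector. A joint cumulant of $j$ variables bounded by $1$ has absolute value at most the number of ordered partitions of $[j]$, and hence at most $j^j$.

Let $C=\diag(m)-mm^\top$ be the posterior covariance. Combining independent Gaussian observations adds their matrices $Q$. Along the path $Q+tH$ with $H\succeq0$, the posterior is a martingale that solves the filtering equation $dm=CH^{1/2}dB_t$. Therefore
\begin{equation}\label{eq:ito}
S(Q+H)-S(Q)=\int_0^1\E_{Q+tH}[CHC]\,dt .
\end{equation}
So $\Phi$ is continuous, bounded and monotone. It follows that $Q^\eps_\lambda$ is the least $Q\succeq0$ with $Q\succeq\Phi(Q)+\eps I$, and that $Q_\lambda$ is a fixed point of $\Phi$ that is nondecreasing in $\lambda$.

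\subsection{Quotients}

For a partition $\cP$, define $N,R\in\R^{\Omega\times\cP}$ by $N_{aP}=1\{a\in P\}$ and $R_{aP}=\pi(a\mid P)$. Then $N^\top R=I$, and $\cP$ is equitable exactly when $KR=N\bar K$, where $\bar K=R^\top KR$. Bars denote objects attached to the quotient.

If $Q=N\bar QN^\top$, the observation depends on the label only through its class. Hence $m=R\bar m$, $CN=R\bar C$ and $S(Q)=R\bar S(\bar Q)R^\top$. For equitable $\cP$, put
\[
K^\parallel=N\bar KN^\top,\qquad K^\perp=K-K^\parallel=(I-NR^\top)K .
\]
Since $K^\perp R=0$, at every such $Q$ we have
\begin{equation}\label{eq:split}
\Phi(Q)=N\bar\Phi(\bar Q)N^\top,\qquad K^\perp m=0,\qquad K^\perp C=K^\perp\diag(m),\qquad K^\perp CK^\parallel=0 .
\end{equation}

\begin{lemma}\label{lem:quot}
\begin{enumerate}
\item[(a)] The partition $\cP_\lambda$ is equitable. If we write $Q_\lambda=N\bar QN^\top$ for this partition, then $\bar S(\bar Q)\succ0$.
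\item[(b)] For equitable $\cP$ we have $N\bar Q_\lambda N^\top\preceq Q_\lambda$, with equality if $\cP$ refines $\cP_\lambda$.
\item[(c)] If $\lambda>\lambda_*$, then $\cM_\lambda$ is not isomorphic to a quotient of $\cM'$, or $\cM'_\lambda$ is not isomorphic to a quotient of $\cM$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The columns of $\bar Q$ are distinct. Gaussian densities with distinct means and a common covariance are linearly independent, so $\bar S(\bar Q)\succ0$. Now $Q_\lambda=\lambda^2KR\bar S(\bar Q)R^\top K$. Thus $Q_\lambda(e_a-e_b)=0$ implies $R^\top K(e_a-e_b)=0$, which is equitability.

(b) By \eqref{eq:split} and $NN^\top\preceq|\Omega|I$, induction along the iteration gives $N\bar Q^\eps_\lambda N^\top\preceq Q_\lambda^{|\Omega|\eps}$. This proves the inequality.

Suppose $\cP$ refines $\cP_\lambda$, and let $Q^{(s)}\preceq Q^\eps_\lambda$ be the iterates in $\cM$. For $a,b$ in one class, $\sup_s\|Q^{(s)}(e_a-e_b)\|\to0$ as $\eps\to0$. Hence $Q^{(s)}-NR^\top Q^{(s)}RN^\top\to0$ uniformly in $s$. By uniform continuity of $\Phi$ on bounded sets,
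\[
R^\top Q^{(s+1)}R\preceq\bar\Phi(R^\top Q^{(s)}R)+\eps'I
\]
for all $s$, with $\eps'\to0$. So $R^\top Q_\lambda R\preceq\bar Q_\lambda$. Since $Q_\lambda=NR^\top Q_\lambda RN^\top$, equality follows.

(c) By (b), $(\cM_\lambda)_{\lambda'}\cong\cM_{\lambda'}$ for $\lambda'\le\lambda$. So an isomorphism at $\lambda$ gives one at every smaller strength, and $\cM_\lambda\not\cong\cM'_\lambda$ for all $\lambda>\lambda_*$. Also, the recoverable partition of $\cM_\lambda$ at strength $\lambda$ is discrete. If $\cM_\lambda\cong\cM'/\cP$, the inequality in (b) then shows that $\cP'_\lambda$ refines $\cP$. The refinement is strict, so $\cM'_\lambda$ has more labels than $\cM_\lambda$. This cannot hold in both directions.
\end{proof}

\subsection{Stability}

For symmetric $A$, let $r_Q(A)$ be the spectral radius of $\lambda^2\E_Q[AC\otimes AC]$. This matrix represents the map $H\mapsto\lambda^2A\,\E_Q[CHC]A$, which preserves the positive semidefinite cone. We denote the map by $\cT_Q$ when $A=K$. Taking powers shows that, for independent copies $C_j$ of $C$,
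\begin{equation}\label{eq:growth}
r_Q(A)=\lambda^2\lim_{k\to\infty}\big(\E\|AC_1AC_2\cdots AC_kA\|_F^2\big)^{1/k}.
\end{equation}
In particular, $r_Q(A)$ is the growth rate of the iterates of the map applied to $I$. It is an eigenvalue, by the Perron--Frobenius theorem for cones. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\text{the spectral radius of }\lambda^2\E_Q[AC\otimes A'C]\text{ is at most }\sqrt{r_Q(A)r_Q(A')}.
\end{equation}

Let $\cP$ be equitable and $Q=N\bar QN^\top$. By \eqref{eq:split}, the product in \eqref{eq:growth} for $K$ is the sum of the products for $K^\parallel$ and $K^\perp$. Right multiplication by $RN^\top$ extracts the first summand. Hence
\begin{equation}\label{eq:max}
r_Q(K)=\max\{r_Q(K^\parallel),r_Q(K^\perp)\},\qquad r_Q(K^\parallel)=\bar r_{\bar Q}(\bar K).
\end{equation}
Write $r^\parallel(\lambda)$ and $r^\perp(\lambda)$ for these two radii at $Q=N\bar Q_\lambda N^\top$, and let $\lambda_\cP=\inf\{\lambda:r^\perp(\lambda)>1\}$. We call $\cM$ \emph{stable at $\lambda$} if $r_{Q_\lambda}(K)<1$.

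\begin{lemma}\label{lem:stab}
\begin{enumerate}
\item[(a)] We have $r_{Q_\lambda}(K)\le1$. If $\Phi(Q)=Q$ and $r_Q(K)<1$, then $Q_\lambda\preceq Q$.
\item[(b)] For equitable $\cP$, the function $r^\perp(\lambda)/\lambda^2$ is nondecreasing.
\item[(c)] Every block model is stable at almost every $\lambda$.
\item[(d)] An equitable $\cP$ refines $\cP_\lambda$ if $\lambda<\lambda_\cP$, and does not if $\lambda>\lambda_\cP$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:ito}, $H=Q^\eps_\lambda-Q_\lambda$ satisfies $H=\cT H+\eps I$, where $\cT=\int_0^1\cT_{Q_\lambda+tH}\,dt$. So $\cT$ has spectral radius below $1$. Letting $\eps\to0$ gives the first claim. For the second, $H=\sum_k\cT_Q^k(I)$ satisfies $\cT_QH=H-I$. For small $\delta$ we then have $\Phi(Q+\delta H)+\frac\delta2I\preceq Q+\delta H$, and so $Q_\lambda\preceq Q+\delta H$.

(b) By \eqref{eq:split}, the product in \eqref{eq:growth} for $K^\perp$ is multilinear in independent posteriors. By the martingale property and Jensen's inequality, its second moment is nondecreasing in $\bar Q$.

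(c) Almost every $\lambda$ is interior to an interval on which $\cP_\lambda$ equals a fixed $\cP$, and is a point of differentiability of the monotone function $\bar Q_\lambda$. On that interval $Q_\lambda=N\bar Q_\lambda N^\top$, so $r^\perp\le1$ by (a). Then $r^\perp(\lambda)<1$ by (b).

Differentiating the fixed point equation gives $\dot{\bar Q}=\frac2\lambda\bar Q_\lambda+\bar\cT\dot{\bar Q}$, where $\dot{\bar Q}\succeq0$ and $\bar\cT=\bar\cT_{\bar Q_\lambda}$. Hence $\sum_k\bar\cT^k\bar Q_\lambda$ converges. By Lemma~\ref{lem:quot}(a), a constant multiple of $\bar Q_\lambda$ dominates $\lambda^2\bar K^2\succeq\bar\cT(I)$. So $\bar\cT^k(I)\to0$, and $r^\parallel(\lambda)<1$.

(d) If $\cP$ refines $\cP_\lambda$, then $r^\perp(\lambda)\le1$ by (a), so $\lambda\le\lambda_\cP$. If $\lambda<\lambda_\cP$, use (b), and (c) for the quotient, to find $\lambda'>\lambda$ with $r^\parallel(\lambda'),r^\perp(\lambda')<1$. Then $Q_\lambda\preceq Q_{\lambda'}\preceq N\bar Q_{\lambda'}N^\top$ by (a), so $\cP$ refines $\cP_\lambda$.
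\end{proof}

\section{Gaussian Block Model}\label{sec:gbm}

\subsection{Strong Testing}

\subsubsection{Lower Bound}

Assume that $\cM_\lambda\cong\cM'_\lambda$ and that both models are stable at $\lambda$. We first put them on one label set. Draw a class of the common quotient and then, independently, a label of each model from that class. Let $(\Omega,\pi)$ now denote the space of these pairs. Let $K$ act through the first coordinate and $K'$ through the second. The laws $\PP$ and $\QQ$ are unchanged.

The partition by class is equitable for both matrices, with the same $\bar K$. At $Q=N\bar Q_\lambda N^\top$, both $r_Q(K)$ and $r_Q(K')$ are below $1$, by \eqref{eq:max} applied to the partitions by coordinate. For independent covariances $C_j$ at this $Q$, define
\begin{equation}\label{eq:Xi}
\Xi=\sum_{k\ge1}\frac{\lambda^{2k}}{2k}\,\E\big[\big(\tr(KC_1\cdots KC_k)-\tr(K'C_1\cdots K'C_k)\big)^2\big].
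\end{equation}
This is finite by \eqref{eq:growth}.

\begin{proposition}\label{prop:lower}
Under these assumptions, $\Adv^2_{\le D}(\PP,\QQ)\le e^\Xi+o(1)$ for $D\le n^{1/50}$.
\end{proposition}

The proof is a reduction to the following statement, which is proved in Appendix~\ref{app:centered}.

\begin{proposition}[Centered models]\label{prop:centered}
Let $\Delta\in[-1,1]^{n\times\Omega}$ have independent centered rows with covariances $C_i$, and suppose $\frac1n\sum_iC_i\otimes C_i\to\Psi$. Let $\Gamma,\Lambda\succeq0$ be $n\times n$ matrices such that all entries of $\Gamma-I$ and $\Lambda$ are at most $n^{-0.976}$ in absolute value. For symmetric $A$, let $\PP_A$ be the law of
\[
\big(n^{-1/2}\,\Gamma^{1/2}\Delta A\Delta^\top\Gamma^{1/2},\ \Lambda^{1/2}\Delta\big)+\text{standard Gaussian noise}.
\]
Fix $A,A'$, and suppose $T_{A_1A_2}=(A_1\otimes A_2)\Psi$ has spectral radius below $1$ for all $A_1,A_2\in\{A,A'\}$. Then for $D\le n^{1/50}$,
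\[
\Adv^2_{\le D}(\PP_{A'},\PP_A)\le\exp\Big(\sum_{k\ge1}\frac1{2k}\tr\big(T_{AA}^k-T_{AA'}^k-T_{A'A}^k+T_{A'A'}^k\big)\Big)+o(1).
\]
\end{proposition}

\subsubsection*{Revealing the recoverable classes}

The side information follows a slightly accelerated state evolution in the quotient.

\begin{lemma}\label{lem:schedule}
There is $\kappa\in(0,1)$ such that the following holds for all small $\eps>0$. Let $\bar Q_0=0$ and
\[
\bar Q_{s+1}=(1+\eps)\bar\Phi(\bar Q_s)+\eps(1-\kappa^{s+1})I .
\]
Then $H_s=\bar Q_{s+1}-\bar Q_s$ satisfies $c\kappa^sI\preceq H_s\preceq c^{-1}\kappa^sI$ for some $c=c(\eps)>0$. The limit $\bar Q_\infty$ tends to $\bar Q_\lambda$ as $\eps\to0$.
\end{lemma}

\begin{proof}
By stability there are $H_*\succeq I$, $\alpha\in(0,\frac13)$ and a ball around $\bar Q_\lambda$ on which $\bar\cT_QH_*\preceq(1-3\alpha)H_*$. Take $\kappa=1-\alpha$. Monotonicity gives $H_s\succeq\eps(1-\kappa)\kappa^sI$.

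For small $\delta$, \eqref{eq:ito} gives $\bar\Phi(\bar Q_\lambda+\delta H_*)\preceq\bar Q_\lambda+(1-3\alpha)\delta H_*$. If $\eps$ is small in terms of $\delta$, all iterates therefore stay below $\bar Q_\lambda+\delta H_*$. Also $\bar Q_\infty\succeq\bar\Phi(\bar Q_\infty)+\eps I$, so $\bar Q_\infty\succeq\bar Q_\lambda$. This proves the last claim, and shows that the iterates eventually lie in the ball. From then on, if $\eps\le\alpha$, the bound $H_{s-1}\preceq xH_*$ implies $H_s\preceq((1-2\alpha)x+\kappa^s)H_*$. This gives the upper bound on $H_s$.
\end{proof}

Fix such an $\eps$; constants may now depend on it. Let $T=O(\log n)$ be the least integer with $\kappa^T\le n^{-2}$. With independent standard Gaussian matrices $G_s$, put
\[
\xi_s=\Theta NH_s^{1/2}+G_s\quad(0\le s<T),\qquad M_s=\E[\Theta N\mid\xi_0,\dots,\xi_{s-1}],\qquad M_{-1}=0 .
\]
The law of $\xi=(\xi_s)$ is the same under both hypotheses. Given $\xi$, the matrix $\Delta=\Theta-M_TR^\top$ has independent centered rows. Call their covariances $C_i$.

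The rows of $M_s-M_{s-1}$ are i.i.d. Their second moment is $\Sigma_0=\bar S(0)$ for $s=0$ and $\Sigma_s=\bar S(\bar Q_s)-\bar S(\bar Q_{s-1})$ otherwise. Write $\Sigma_s=B_s^\top B_s$ with $B_s$ of full row rank, and define $\hat V_s$ by $M_s-M_{s-1}=\sqrt n\,\hat V_sB_s$. Apply Gram--Schmidt to the columns of $[\hat V_0,\dots,\hat V_{T-1}]$, using a fixed rule to choose a new direction in case of linear dependence. This gives orthonormal columns $[V_0,\dots,V_{T-1}]$. Let $\Pi_s$ project onto the columns of $V_0,\dots,V_s$. Note that $V_s$ and $\Pi_s$ depend only on $\xi_0,\dots,\xi_{s-1}$. Set
\[
\Pi=\Pi_{T-1},\qquad W=M_T/\sqrt n-\sum_{s<T}V_sB_s .
\]

\begin{lemma}\label{lem:good}
For large $n$, with probability at least $1-\exp(-n^{0.021})$,
\begin{equation}\label{eq:good}
\|W\|^2\le n^{-0.977},\qquad\max_{i,j}|\Pi_{ij}|\le n^{-0.977},\qquad\Big\|\frac1n\sum_iC_i\otimes C_i-\E[C_1\otimes C_1]\Big\|\le n^{-1/4}.
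\end{equation}
\end{lemma}

\begin{proof}
The kernel of $\bar C$ is spanned by the all-ones vector $\mathbf 1$. By \eqref{eq:ito}, Lemma~\ref{lem:schedule} and compactness, for $s\ge1$ all eigenvalues of $\Sigma_s$ on $\mathbf 1^\perp$ are of order $\kappa^s$. A posterior is a Lipschitz function of the log-likelihoods. So a row of $M_s-M_{s-1}$ has norm $O(\kappa^{s/2}(1+\|g\|))$, where $g$ is the corresponding row of $G_{s-1}$. Thus the entries of $\sqrt n\hat V_s$ are sub-Gaussian, uniformly in $s\le T$.

Martingale increments are orthogonal, so $\sqrt n[\hat V_0,\dots,\hat V_T]$ has i.i.d.\ isotropic rows. Outside an event of probability $\exp(-cn^{0.022})$, all its entries are at most $n^{0.011}$. By Bernstein's inequality, with the same probability the Gram matrix of $[\hat V_0,\dots,\hat V_T]$ is entrywise within $n^{-0.489}$ of $I$. There are $O(\log n)$ columns. Up to powers of $\log n$, it follows that $\|V_s-\hat V_s\|\le n^{-0.489}$ and $|\Pi_{ij}|\le n^{-0.978}$. Since $W=\hat V_TB_T+\sum_{s<T}(\hat V_s-V_s)B_s$ and $\|B_s\|=O(\kappa^{s/2})$, the first two bounds follow. The third is Hoeffding's inequality.
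\end{proof}

\subsubsection*{Constructing the noise}

Let $J_s=\lambda H_s^{-1/2}\bar KB_s^\top$. By construction $H_s\succeq(1+\eps)\lambda^2\bar K\Sigma_s\bar K$, so $\|J_s\|^2\le(1+\eps)^{-1}$. Define a symmetric matrix $Z_1$ and a $\xi$-measurable covariance operator $\cV$ by
\[
Z_1=\sum_{s<T}\sym\big((I-\Pi_s)G_sJ_sV_s^\top\big),\qquad\langle t,\cV t\rangle=\sum_{s<T}\|(I-\Pi_s)tV_sJ_s^\top\|_F^2 .
\]
In an orthonormal basis extending $V_0,\dots,V_{T-1}$, the matrices $(I-\Pi_s)tV_s$ make up the strictly lower block-triangular part of $t$. Hence, with $\Pi^\perp=I-\Pi$,
\begin{equation}\label{eq:V}
\langle t,\cV t\rangle\le(1+\eps)^{-1}\big(|t|^2-|\Pi^\perp t\Pi^\perp|^2\big).
\end{equation}
Let $Z=Z_1+(\mathrm{Id}-\cV)^{1/2}Z_2$, where $Z_2$ is an independent GOE matrix.

\begin{lemma}\label{lem:couple}
The matrix $Z$ is GOE and independent of $\Theta$. With this noise, the observation under $\QQ$ is
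\begin{equation}\label{eq:cond}
Y=Y_0+\frac\lambda{\sqrt n}\Delta K\Delta^\top+\cL(\Delta)+(\mathrm{Id}-\cV)^{1/2}Z_2 .
\end{equation}
Here $Y_0$ and the linear map $\cL$ depend only on $\xi$, and $|\cL(x)|=O(\|W\|\|x\|_F+\|\Pi x\|_F)$. Under $\PP$ the same formula holds with $K'$ and with the same $Y_0$, $\cL$ and $\cV$.
\end{lemma}

\begin{proof}
Condition on $\Theta$. Given $G_0,\dots,G_{s-1}$, the $s$th term of $\langle t,Z_1\rangle$ is a centered Gaussian whose variance is the $s$th term of $\langle t,\cV t\rangle$. So $\exp(i\langle t,Z_1\rangle+\frac12\langle t,\cV t\rangle)$ is the final value of a bounded martingale with mean $1$. Integrating out $Z_2$ first, we get $\E[e^{i\langle t,Z\rangle}\mid\Theta]=e^{-|t|^2/2}$.

Next, $KR=N\bar K$ gives
\[
\Theta K\Theta^\top=M_T\bar KM_T^\top+\sym(\Delta N\bar KM_T^\top)+\Delta K\Delta^\top .
\]
Substitute $G_s=\xi_s-M_TH_s^{1/2}-\Delta NH_s^{1/2}$ into $Z_1$. The terms of $Y$ that are linear in $\Delta$ add up to
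\[
\cL(\Delta)=\lambda\sym\Big(\Delta N\bar KW^\top+\sum_{s<T}\Pi_s\Delta N\bar KB_s^\top V_s^\top\Big).
\]
The bound on $\cL$ follows from $\sum_s\|B_s\|=O(1)$. Apart from the quadratic term, $K$ enters only through $\bar K$.
\end{proof}

\subsubsection*{Putting it all together}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We condition on $\xi$ and use Lemma~\ref{lem:tools}(b). Suppose first that \eqref{eq:good} holds. Consider the centered models with
\[
A=\sqrt{1+\eps}\,\lambda K,\quad A'=\sqrt{1+\eps}\,\lambda K',\quad\Gamma=I+(\log n)\Pi,\quad\Lambda=(\log n)(n^{-0.977}I+\Pi).
\]
The linear map
\[
\mathcal R(X,x)=(1+\eps)^{-1/2}\,\Gamma^{-1/2}X\Gamma^{-1/2}+\cL(\Lambda^{-1/2}x)
\]
sends their signals to the signals in \eqref{eq:cond}. It sends standard Gaussian noise to noise of covariance $\mathcal R\mathcal R^*$, and
\[
\langle t,\mathcal R\mathcal R^*t\rangle\le(1+\eps)^{-1}|\Pi^\perp t\Pi^\perp|^2+O(|t|^2/\log n).
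\]
By \eqref{eq:V}, $\mathcal R\mathcal R^*\preceq\mathrm{Id}-\cV$ for large $n$. So \eqref{eq:cond} is obtained from the centered model by an affine map and additional noise, and Lemma~\ref{lem:tools}(a) applies.

For small $\eps$, the hypotheses of Proposition~\ref{prop:centered} hold with $\Psi=\E_{N\bar Q_\infty N^\top}[C\otimes C]$, by \eqref{eq:cs}, \eqref{eq:good} and continuity. The conditional squared advantage is therefore at most $e^{\Xi_\eps}+o(1)$, uniformly on \eqref{eq:good}, where $\Xi_\eps$ is the series in that proposition. Its terms decay geometrically, uniformly for small $\eps$, so $\Xi_\eps\to\Xi$ as $\eps\to0$.

For arbitrary $\xi$, subtract $Y_0$ and whiten the noise in \eqref{eq:cond}. By \eqref{eq:V}, the resulting signal has at most $n^2$ coordinates, each bounded by $n$. An entry of the tensor $F_d$ in Lemma~\ref{lem:tools}(c) is a sum, over partitions of $[d]$, of products of differences of cumulants. It is thus at most $d^d(2nd)^d$, and the conditional squared advantage is at most $n^{O(D)}$. By Lemma~\ref{lem:good}, the event where \eqref{eq:good} fails contributes $o(1)$. Finally let $\eps\to0$.
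\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
By Lemma~\ref{lem:stab}(c), both models are stable at some $\lambda'\in(\lambda,\lambda_*)$. Apply Proposition~\ref{prop:lower} at $\lambda'$, and then Lemma~\ref{lem:tools}(a).
\end{proof}

\subsubsection{Upper Bound}

We build the test from operations that polynomials approximate well. Call a random vector or matrix $x$ \emph{light} if $(\E\|x\|^p)^{1/p}\le\sqrt p\,(\log n)^{O(1)}$ for $2\le p\le n^{1/3}$, under both hypotheses.

\begin{definition}[Shallow program]
A \emph{shallow program} takes as input the entries of $Y$ and $n^{O(1)}$ independent standard Gaussians. It has a bounded number of layers. Each layer computes $n^{O(1)}$ new variables from earlier ones, in one of two ways.
\begin{enumerate}
\item[(P)] It applies polynomials of degree $(\log n)^{O(1)}$ whose coefficients have absolute sum at most $\exp((\log n)^{O(1)})$.
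\item[(H)] It applies functions from a fixed finite set, each real on $\R^k$ and bounded and holomorphic on $\{z\in\mathbb C^k:\max_j|\mathrm{Im}\,z_j|<1\}$. The arguments are uniformly light $k$-tuples of earlier variables or, when $k=1$, uniformly light symmetric matrices of them.
\end{enumerate}
\end{definition}

The functions allowed in (H) include trigonometric polynomials, $\tanh$, the logistic function $\mathsf s(x)=1/(1+e^{-x})$, and the coordinates of the softmax map and their square roots.

\begin{lemma}\label{lem:approx}
Any variable computed by a shallow program is within $o(1)$, in $L^2$ under both hypotheses, of a single polynomial of degree $(\log n)^{O(1)}$ in the inputs.
\end{lemma}

The proof is in Appendix~\ref{app:approx}.

\subsubsection*{Probes}

Let $\lambda>\lambda_*$. Choose $\lambda_0\in(\lambda_*,\lambda)$ at which all quotients of both models are stable, and which differs from all the numbers $\lambda_\cP$. By Lemma~\ref{lem:quot}(c), after possibly exchanging the models, $\cM_{\lambda_0}$ is not isomorphic to a quotient of $\cM'$.

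Take orthogonal linear combinations of $Y$ and $2|\Omega|+7$ independent GOE matrices. This gives an observation $Y^0$ of strength $\lambda_0$ and $2|\Omega|+7$ observations of a small constant strength, with the same labels and independent noise. To each weak observation add an independent antisymmetric matrix with standard Gaussian entries above the diagonal, and divide by $\sqrt2$. The results are
\[
Y^j=\frac\nu{\sqrt n}\Theta K\Theta^\top+Z^j\qquad(j\ge1),
\]
where $\nu>0$ is constant and $Z^j$ has i.i.d.\ standard Gaussian entries. Under $\PP$, read $K'$ for $K$ here and in the definition of a profile below.

From now on we write $\lambda$ for $\lambda_0$. By Lemma~\ref{lem:stab}(b,d),
\begin{equation}\label{eq:unstable}
r^\parallel(\lambda)<1<r^\perp(\lambda)\quad\text{for every equitable partition of $\cM$ that does not refine }\cP_\lambda .
\end{equation}

Let $U$ have $n$ rows, boundedly many columns and $\|U\|_F=O(\sqrt n)$. Its \emph{profile} is $\prof(U)=K\Theta^\top U/n$, which has one row for each label. A \emph{probe} of $U$ is $Y^jU/(\nu\sqrt n)$, for a copy $Y^j$ not used at an earlier stage. Given the labels and all earlier stages, a probe equals $\Theta\prof(U)$ plus i.i.d.\ Gaussian rows of bounded covariance $U^\top U/(\nu^2n)$. We say that a matrix $\mu$ \emph{$c$-separates} $\cP$ if its rows satisfy $\|\mu_a-\mu_b\|\ge c$ whenever $a$ and $b$ lie in different classes.

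\begin{lemma}[Rounding]\label{lem:round}
Given $c,B,k$, there is $B'$ with the following property. For every $\delta>0$ and partition $\cP$, there is a finite set $\mathcal F$ of trigonometric polynomials $\psi:\R^k\to\R^{\cP}$, bounded by $B'$, such that whenever $\Sigma\succeq0$, $\|\mu\|,\|\Sigma\|\le B$, and $\mu$ $c$-separates $\cP$, some $\psi\in\mathcal F$ satisfies
\[
\|\E\psi(\mu_a+\Sigma^{1/2}g)-N^\top e_a\|\le\delta\qquad\text{for all }a .
\]
\end{lemma}

\begin{proof}
For $a,b$ in different classes, let $f_{ab}(x)=\sin\big(\frac\pi2\langle x-\mu_b,\mu_a-\mu_b\rangle/\|\mu_a-\mu_b\|^2\big)$. For a class $P$, the function $1-\prod_{a\in P}(1-\prod_{b\notin P}f_{ab})$ takes the value $1\{a\in P\}$ at each $\mu_a$. Its frequencies and coefficients are bounded in terms of $c$ and $|\Omega|$. Multiply the coefficient of each frequency $w$ by $e^{w^\top\Sigma w/2}$. This gives a function bounded independently of $\delta$ that has zero error at $(\mu,\Sigma)$, and error at most $\delta$ nearby. Compactness gives $\mathcal F$.
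\end{proof}

\subsubsection*{Splitting a class}

The next proposition is the main step. It allows the parameters of the side information to depend on $Y^0$, so that every round can reuse $Y^0$ at full strength.

\begin{proposition}\label{prop:splitting}
Let $\cP$ be an equitable partition of $\cM$ that does not refine $\cP_\lambda$. For every large enough $b$, there are $c,\delta>0$ and a randomized procedure that maps $(Y^0,\xi_0)$ to $\lceil\log n\rceil$ matrices $U'\in\R^{n\times\Omega}$ with $\|U'\|_F\le\sqrt n$. Suppose $\xi_0=\Theta\mu+G\sigma\in\R^{n\times\cP}$, where $G$ is standard Gaussian and independent of $(\Theta,Y^0)$. The matrices $\mu,\sigma$ are bounded and may depend on $(\Theta,Y^0)$. Then the following hold.
\begin{enumerate}
\item[(a)] Under either hypothesis, the procedure consists of boundedly many layers of types (P) and (H), and runs in polynomial time.
\item[(b)] Under $\QQ$, outside an event of probability $o(1)$: if $\|\mu-N\bar K\|+\|\sigma-bI\|\le\delta$, then for some output $U'$, a column of $\prof(U')$ varies by at least $c$ on a class of $\cP$.
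\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:split}.

\subsubsection*{Putting it all together}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
\emph{Step 1: Building a list.} Start with the list containing one zero column, whose profile separates the one-class partition. Perform $|\Omega|$ rounds, each using two new copies $Y^j$. In each round, do the following for every $U$ in the list, every partition $\cP$ of $\Omega$ that does not refine $\cP_\lambda$, and every $\psi$ in the set $\mathcal F$ of Lemma~\ref{lem:round}.
\begin{itemize}
\item Apply $\psi$ to the rows of a probe of $U$, and divide column $P$ by $\pi(P)$. Call the result $\hat U$.
\item If $\cP$ is not equitable, add $[U,\hat U]$ to the list.
\item If $\cP$ is equitable, let $\xi_0$ be a probe of $\hat U$ plus independent Gaussian rows, whose covariance ranges over a finite net. Add $[U,U']$ to the list for each output $U'$ of Proposition~\ref{prop:splitting}.
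\end{itemize}

Under $\QQ$, suppose that the profile of some $U$ in the list $c$-separates such a $\cP$, and consider the first such $U$. For the right $\psi$, the law of large numbers gives $\prof(\hat U)=KR+O(\delta)$ with probability $1-o(1)$. If $\cP$ is not equitable, a column of $KR$ is nonconstant on a class.

If $\cP$ is equitable, then $KR=N\bar K$. Choose $b$ large, with $b^2I$ dominating every possible noise covariance of the probe of $\hat U$. This choice depends on $B'$ but not on $\delta$. Then choose $\delta$ and the mesh of the net small enough that one choice of $\xi_0$ satisfies the condition in Proposition~\ref{prop:splitting}(b).

In either case, with probability $1-o(1)$, a new profile column varies by at least a constant on some class. Cut that class at the largest gap between the values of the column. The profile of the new list element then $c'$-separates a strictly finer partition, for a constant $c'>0$, which we use in the next round. The final list has size $(\log n)^{O(1)}$. Under $\QQ$, with probability $1-o(1)$, it contains a matrix whose profile separates $\cP_\lambda$ by a constant.

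\emph{Step 2: Verifying a candidate.} Let $(\bar\pi,\bar K)$ be the data of $\cM_\lambda$. For the model $(\Omega_0,\pi_0,K_0)$ that generated the observation, and for $\phi\in\R^{\Omega_0\times\cP_\lambda}$, define
\begin{align*}
\dfc(\phi)=\|\phi^\top\pi_0-\bar\pi\|^2+\sum_a\pi_0(a)\Big[&\sum_P(\phi_{aP}^2-\phi_{aP})^2+\Big(\sum_P\phi_{aP}-1\Big)^2\\
&+\big\|\big(K_0\diag(\pi_0)\phi-\phi\bar K\diag(\bar\pi)\big)_a\big\|^2\Big].
\end{align*}
This vanishes exactly when $\phi$ is the matrix $N$ of an equitable partition with quotient $\cM_\lambda$. It is continuous and tends to infinity with $\|\phi\|$. So for $\cM'$ its infimum is a constant $3d_0>0$.

A \emph{candidate} is a list element $U$ together with a function $\psi$ from Lemma~\ref{lem:round} for the partition $\cP_\lambda$. It determines a matrix $\phi$: the row $\phi_a$ is the conditional mean of $\psi$ applied to a row with label $a$ in a probe of $U$. Under $\PP$, every candidate has $\dfc(\phi)\ge3d_0$. Under $\QQ$, if $\delta$ is small, then with probability $1-o(1)$ some candidate has $\dfc(\phi)\le d_0$.

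We can estimate $\dfc(\phi)$ without knowing the hypothesis. Applying $\psi$ to five probes of $U$ gives five matrices with conditionally independent bounded rows of means $\phi_{\theta_i}$. Two probes of the fifth matrix have Gaussian rows, with means that concentrate at $(K_0\diag(\pi_0)\phi)_{\theta_i}$ at rate $n^{-1/2}$. In each monomial inside the square brackets, replace the factors by rows $i$ of distinct matrices among the first four and these two probes. Then average over $i$. Estimate $\phi^\top\pi_0$ by a row average.

By Chebyshev's inequality, the resulting $\widehat{\dfc}$ has error at most $n^{-1/4}$ with probability $1-O(n^{-1/2})$. This permits a union bound over the candidates. Also $\widehat{\dfc}$ is light, since it is $O(1+\max_j\|Y^j\|^2/n)$.

\emph{Step 3: The test.} Let
\[
\mathsf T=1-\prod_{\text{candidates}}\Big(1-\mathsf s\big((2d_0-\widehat{\dfc})\log n\big)\Big)\in[0,1].
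\]
Then $\mathsf T\to1$ in probability under $\QQ$, and $\mathsf T\to0$ under $\PP$. Thresholding at $\frac12$ gives the polynomial-time test.

Rows of probes are light, so $\mathsf T$ is computed by a shallow program. Let $f(Y)$ be the average, over the auxiliary Gaussians, of the polynomial from Lemma~\ref{lem:approx}. By Jensen's inequality, $\E_\QQ(f-1)^2\to0$ and $\E_\PP f^2\to0$. So $f$ strongly separates the two laws.
\end{proof}

\subsection{Weak Testing}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
By Lemma~\ref{lem:stab}(c) and Proposition~\ref{prop:lower}, it remains to identify \eqref{eq:Xi} with the series in the theorem. By \eqref{eq:split}, each of $\tr\prod_jKC_j$ and $\tr\prod_jK\diag(m_j)$ splits into a $K^\parallel$ term and a $K^\perp$ term, and the two $K^\perp$ terms are equal. The matrix $K^\parallel$ is common to both models, so we may replace $C_j$ by $\diag(m_j)$ in \eqref{eq:Xi}. Finally, $m_j=R\bar m_j$ gives
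\[
\tr\prod_jK\diag(m_j)=\sum_{P_1,\dots,P_k}t_\cM(P_1,\dots,P_k)\prod_jm_j(P_j).\qedhere
\]
\end{proof}

\subsection{Examples}\label{sec:ex}

Lemmas~\ref{lem:quot}(b) and~\ref{lem:stab}(d) give $\lambda_*(\cM,\cM/\cP)=\lambda_\cP$, which is often explicit.

\paragraph*{Testing for subcommunities}
Let the labels $(x,y)$ be uniform on $\{\pm1\}^2$, and let $K=xx'+\beta\,1\{x=x'\}yy'$ with $0<\beta<2$. We test this model against its quotient $\bar K=xx'$. The matrix $K^\perp\diag(m)$ multiplies the vector $1\{x=\pm1\}y$ by $\beta\bar m_\pm$. Hence
\[
\lambda_*=\inf\{\lambda:\ \lambda^2\beta^2(1+q_\lambda)>4\},\qquad q_\lambda=\E_{\bar Q_\lambda}(\bar m_+-\bar m_-)^2 .
\]
Since $q_\lambda>0$ for $\lambda>1$, the threshold lies strictly below $2/\beta$, the value at which a second eigenvalue of $Y$ leaves the bulk.

\paragraph*{Counting communities}
Let $\Omega=\{0,\dots,\ell\}$, with $\pi(0)=1-\rho$ and the other labels equally likely, and let $K_{ab}=\ell\,1\{a=b\ne0\}$. Merging the nonzero labels gives the same quotient for every $\ell$. Let $p$ be the posterior mean of a Bernoulli$(\rho)$ variable observed at signal-to-noise ratio $q$, and let $F_\rho(q)=\E p^2$. The fixed points of the quotient solve $q=\lambda^2F_\rho(q)$, and for $\ell\ge2$ we get $r^\perp=\lambda^2\E p^2=q$.

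By \eqref{eq:ito}, $F_\rho'<F_\rho$. So $q/F_\rho(q)$ increases on $[0,1]$, and a fixed point in that range is stable. Hence $\lambda_\cP=F_\rho(1)^{-1/2}$. Above this value, symmetry forces $\cP_\lambda$ to be discrete, so it is the threshold for all $\ell\ne\ell'$. As $\rho\to0$ we have $F_\rho(1)\sim e\rho^2$, which agrees with the threshold $(\rho\sqrt{en})^{-1}$ found in~\cite{SGSW26} for $\lambda/\sqrt n$.

\section{Stochastic Block Model}\label{sec:sbm}

Given $\cM$, $\lambda$ and $p=p_n$, draw labels as before. Join each pair $i<j$ independently with probability $p+\lambda\sqrt{p(1-p)/n}\,K_{\theta_i\theta_j}$.

\begin{corollary}\label{cor:sbm}
Let $\QQ$ and $\PP$ be these graph laws for $\cM$ and $\cM'$. If $np(1-p)\to\infty$, $\lambda<\lambda_*$ and $D\le n^{1/50}$, then $\Adv_{\le D}(\PP,\QQ)=O(1)$.
\end{corollary}

\begin{proof}
Fix $v<1$ with $\lambda/\sqrt v<\lambda_*$. Center the edge indicators at $p$ and divide by $\sqrt{p(1-p)}$. Given the labels, these variables are independent, with means $X_{ij}=\lambda K_{\theta_i\theta_j}/\sqrt n$ and variances $v_{ij}=1+o(1)\ge v$. We may take $f$ multilinear. Its conditional mean is then $f(X)$, and its conditional second moment is $\sum_\alpha(\partial^\alpha f(X))^2\prod_{ij\in\alpha}v_{ij}$, where $\alpha$ ranges over sets of pairs. Passing to Gaussian noise of variance $v$ preserves the mean and does not increase the second moment. Now apply Theorem~\ref{thm:main}(i) at strength $\lambda/\sqrt v$.
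\end{proof}

\appendix
\section{Proofs of Technical Results}\label{app}

\subsection{Lower Bound: Proof of Proposition~\ref{prop:centered}}\label{app:centered}

\paragraph*{Step 1: Expansion in diagrams}
We apply Lemma~\ref{lem:tools}(c). For $t=(t_1,t_2)$, put $x=\Gamma^{1/2}t_1\Gamma^{1/2}$ and $y=\Lambda^{1/2}t_2$. Under $\PP_A$ the signal $X$ satisfies
\[
\langle t,X\rangle=\frac1{2\sqrt n}\sum_{i,j,a,b}x_{ij}A_{ab}\Delta_{ia}\Delta_{jb}+\sum_{i,a}y_{ia}\Delta_{ia}.
\]
Take $e$ labeled edges, each with two \emph{ends}, and $f$ labeled \emph{stubs}. Call the ends and stubs \emph{slots}. A partition $\sigma$ of the slots defines a multigraph whose nodes are the blocks. Let $w_A(\sigma)$ be the sum of
\[
\prod_{B\in\sigma}\mathrm{cum}\big(\Delta_{i(h)a(h)}:h\in B\big)\prod_{\text{edges }hh'}\frac{A_{a(h)a(h')}\,x_{i(h)i(h')}}{\sqrt n}\prod_{\text{stubs }h}y_{i(h)a(h)}
\]
over all maps $a$ from slots to $\Omega$, and all maps $i$ from slots to $[n]$ that are constant on blocks. The moment--cumulant formula and independence of the rows give
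\[
\E e^{\langle t,X\rangle}=\sum_{e,f}\frac1{2^ee!f!}\sum_\sigma w_A(\sigma).
\]
The weight $w_A$ is multiplicative over connected components $\gamma$. By the exponential formula, the logarithm of this series is the same sum restricted to connected $\sigma$. Subtracting the two logarithms and exponentiating gives
\[
F(t)=\sum_{e,f}\frac1{2^ee!f!}\sum_\sigma\prod_\gamma\big(w_{A'}(\gamma)-w_A(\gamma)\big).
\]
The product vanishes if $\sigma$ has a singleton block, since $\Delta$ is centered. It also vanishes if some block consists only of stubs, since such a block is a component that does not involve $A$. We discard these partitions.

Write the product as $U_\sigma\cdot(x^{\otimes e}\otimes y^{\otimes f})$, where the coefficient tensor $U_\sigma$ is read off from the definition. The tensor $\sum_\sigma U_\sigma$ is invariant under the group of order $2^ee!f!$ that flips edges and permutes edges and stubs. Recalling the factor $\frac12$ in our inner product, we obtain
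\[
\Adv^2_{\le D}\le\sum_{e+f\le D}\frac1{2^ee!f!}\sum_{\sigma,\sigma'}\mathsf W(\sigma,\sigma'),\qquad\mathsf W(\sigma,\sigma')=U_\sigma\cdot(\Gamma^{\otimes2e}\otimes\Lambda^{\otimes f})U_{\sigma'} .
\]
Let $\tau=\sigma\vee\sigma'$ be the finest common coarsening. The weight $\mathsf W$ is multiplicative over the components of the multigraph of $\tau$. A second use of the exponential formula gives
\begin{equation}\label{eq:conn}
\log\Adv^2_{\le D}\le\sum_{1\le e+f\le D}\frac1{2^ee!f!}\sum_{\sigma,\sigma':\ \tau\text{ connected}}|\mathsf W(\sigma,\sigma')| .
\end{equation}

\paragraph*{Step 2: The weight of a block}
Expand $\mathsf W$ by choosing $A$ or $A'$ for each component of $\sigma$ and of $\sigma'$. Each term is a sum over two label maps $a,a'$ and two index maps $i,i'$. Assign a factor $n^{-1/2}$ to each end. The sum over $i,i'$ then factors over the blocks $B$ of $\tau$, and $B$ contributes
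\[
\Psi_B(a,a')=\sum_{i,i'}\big(\text{cumulants of the blocks of $\sigma$ and $\sigma'$ in $B$}\big)\prod_{\text{ends }h\in B}\frac{\Gamma_{i(h)i'(h)}}{\sqrt n}\prod_{\text{stubs }h\in B}\Lambda_{i(h)i'(h)} .
\]
These tensors are contracted along the edges with matrices $A_1\otimes A_2$, and at each stub by setting $a(h)=a'(h)$.

Call $B$ \emph{plain} if it consists of exactly two ends. It is then a block of both $\sigma$ and $\sigma'$, and
\[
\Psi_B=\Psi_n:=\frac1n\sum_{i,j}\Gamma_{ij}^2\,C_i\otimes C_j\longrightarrow\Psi .
\]
Hence there are constants $c_0$ and $\varrho<1$ such that, for large $n$, all $k$ and all choices of $A_1,A_2$,
\begin{equation}\label{eq:path}
\|((A_1\otimes A_2)\Psi_n)^k\|\le c_0\varrho^k .
\end{equation}

Let $L=n^{0.024}$. We claim that a block of size $s$ that is not plain satisfies
\begin{equation}\label{eq:block}
\max_{a,a'}|\Psi_B(a,a')|\le(2Ls^2n^{-1/8})^s .
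\end{equation}
The cumulants contribute at most $s^{2s}$. Suppose $B$ has $p$ ends and $q$ stubs. Form a bipartite multigraph on the blocks of $\sigma$ and of $\sigma'$ inside $B$, with one link for each slot. It is connected. Deleting the stub links leaves $j\le q+1$ components, each of which contains an end link.

The absolute row sums of $\Gamma$ are at most $2L$. Summing along a spanning tree shows that the index sum of $\prod|\Gamma_{i(h)i'(h)}|$ over a component with $l$ links is at most $n(2L)^l$. Each stub contributes at most $L/n$. So the whole index sum is at most $(2L)^sn^{j-p/2-q}$.

If a component has only one link, its $\sigma$-block contains a stub, because there are no singletons. So there are at most $q$ such components, and $j\le(p+q)/2$. Therefore
\[
j-p/2-q\le\min\{1-p/2,\ -q/2\}.
\]
If $p\le3q$, the second term is at most $-s/8$. Otherwise $p\ge3$ and $p\ge3s/4$, so the first term is at most $-p/6\le-s/8$. This proves \eqref{eq:block}.

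\paragraph*{Step 3: Summing the connected diagrams}
If all blocks are plain, then $\sigma=\sigma'$ is a cycle of some length $k$, and $\mathsf W\ge0$. There are $2^kk!/(2k)$ such partitions. By \eqref{eq:path} and dominated convergence, their total contribution to \eqref{eq:conn} is at most the series in the proposition, plus $o(1)$.

Otherwise, let $u\le2D$ be the number of slots in blocks that are not plain. The ends among these slots are joined in pairs by paths through plain blocks, of lengths $k_1,k_2,\dots$. Every component of $\sigma$ or $\sigma'$ contains one of the $u$ slots, so there are at most $4^u$ choices of matrices. Each choice is constant along each path. By \eqref{eq:path} and \eqref{eq:block},
\[
|\mathsf W(\sigma,\sigma')|\le(c_1Lu^2n^{-1/8})^u\,\varrho^{k_1+k_2+\cdots}.
\]
An orbit of pairs $(\sigma,\sigma')$ under the group has at most $2^ee!f!$ elements, so it suffices to sum this bound over orbits. After numbering the $u$ slots, an orbit is determined by the restrictions of $\sigma$ and $\sigma'$ to them, the partial matching given by the paths, and the path lengths. The first three data allow at most $u^{3u}$ choices. The total is therefore at most
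\[
\sum_{u=1}^{2D}(c_2Lu^5n^{-1/8})^u\le\sum_{u\ge1}(32c_2n^{-0.001})^u=o(1).
\]
This completes the proof. \qed

\subsection{Upper Bound}

\subsubsection{Proof of Lemma~\ref{lem:approx}}\label{app:approx}

We remove the layers one at a time, starting from the last. Suppose the output has been approximated by a polynomial $F$ of type (P) in the variables up to some layer. If that layer has type (P), substitute it into $F$.

Suppose it has type (H), and let $p=2\deg F$. Every variable of the program has $L^p$ norm at most $\exp((\log n)^{O(1)})$. By H\"older's inequality and telescoping, it suffices to approximate each new variable $\varphi(x)$ by a polynomial of type (P), with $L^p$ error at most $\exp(-(\log n)^{c_1})$ for a large constant $c_1$.

Let $\tau\ge2$, and expand $\varphi$ in Chebyshev polynomials on $[-\tau,\tau]^k$. By Bernstein's estimate for functions bounded on a product of ellipses, the coefficient of a multi-index $j$ is $O(e^{-|j|/(2\tau)})$. Let $\varphi_d$ be the truncation at total degree $d$. The Chebyshev polynomial of degree $j$ is bounded at $y$ by $\max\{1,2|y|\}^j$. So for all real $x$,
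\[
|\varphi(x)-\varphi_d(x)|=O(\tau^k)\big(e^{-d/(4\tau)}+(2\|x\|/\tau)^d\big).
\]
For a symmetric matrix argument, the same bound holds in operator norm.

Let $L=(\log n)^{O(1)}$ be the factor in the definition of lightness, and take $\tau=4L\sqrt{dp}$. The $L^p$ error is then $O(\tau^k)\big(e^{-\sqrt{d/p}/(16L)}+2^{-d}\big)$. This is small enough for some $d=(\log n)^{O(1)}$. The coefficients of $\varphi_d$, as a polynomial in the entries of $x$, have absolute sum $n^{O(d)}$, as required. \qed

\subsubsection{A spectral lemma}

\begin{lemma}\label{lem:spec}
Let $\cX$ be a centered symmetric Gaussian matrix of dimension $O(n)$. Suppose that $\|\E\cX^2\|=O(1)$ and that the covariance matrix of its entries has norm $O(1/n)$. Put $\cE(H)=\E[\cX H\cX]$. Let $\cS$ be deterministic and symmetric, with bounded rank and norm. With probability at least $1-e^{-\sqrt n}$, the largest eigenvalue of $\cS+\cX-\E\cX^2$ is
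\begin{enumerate}
\item[(a)] at most $1+o(1)$, if $\cS\preceq I$;
\item[(b)] at least $1+c$, if $\lambda_{\max}(\cS)\ge1+2\gamma$ and $\|\cE^j(I)\|\le\gamma$ for constants $\gamma>0$ and $j$.
\end{enumerate}
Here $c>0$ depends only on $\gamma$, $j$ and the bound on $\|\E\cX^2\|$.
\end{lemma}

\begin{proof}
We use~\cite[Corollary 2.3]{BCSvH}. Let $X=A_0+\sum_kg_kA_k$ be a $d\times d$ symmetric Gaussian matrix, and let $X_{\rm free}=A_0\otimes1+\sum_kA_k\otimes s_k$, with $(s_k)$ a free semicircular family. Let $v^2$ be the norm of the covariance of the entries of $X$, and let $\sigma^2=\|\sum_kA_k^2\|$. The result gives, with probability at least $1-e^{-z^2}$,
\[
|\lambda_{\max}(X)-\lambda_{\max}(X_{\rm free})|=O\big(\sqrt{v\sigma}(\log d)^{3/4}+vz\big).
\]
For $X=\cS+\cX-\E\cX^2$ and $z=n^{1/4}$, the error is $o(1)$.

Realize $s_k=l_k+l_k^*$ with creation operators on the full Fock space, so that $l_k^*l_{k'}=\delta_{kk'}$. Put $L=\sum_kA_k\otimes l_k$, and identify a matrix $H$ with $H\otimes1$. Then $L^*HL=\cE(H)$, and
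\[
X_{\rm free}=1+\cS-(1-L)^*(1-L).
\]
Let $\Pi$ project onto the range of $\cS$. It has bounded rank, so $\|\Pi L\|^2=\|\cE(\Pi)\|=O(1/n)$.

In case (a), every unit vector $w$ satisfies $\|(1-L)w\|^2\ge\|\Pi w\|^2-o(1)\ge\langle w,\cS w\rangle-o(1)$.

In case (b), let $\phi$ be a top unit eigenvector of $\cS$ tensored with the vacuum, and let $w=\sum_{i<j}L^i\phi$. Then $\|w\|=O(1)$ and $\Pi w=\phi+o(1)$. Moreover $\|(1-L)w\|^2=1+\|L^j\phi\|^2\le1+\gamma$. So $\langle w,(X_{\rm free}-1)w\rangle\ge\gamma-o(1)$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:splitting}}\label{app:split}

\paragraph*{Step 1: Parameters}
In this proof, let $\bar Q_0=\bar K^2/b^2$ and $\bar Q_{s+1}=\bar\Phi(\bar Q_s)+\bar K^2/b^2$. This sequence increases to a limit $\bar Q_\infty\preceq\bar Q_\lambda^\eps$, where $\eps=(1+\|\bar K\|^2)/b^2$. For $\eps'=(\lambda b)^{-2}$, \eqref{eq:ito} and $\|\bar C\|\le1$ give $\bar\Phi(\bar Q_\infty+\eps'I)\preceq\bar Q_\infty$. Hence $\bar Q_\infty+\eps'I\succeq\bar Q_\lambda$, and $\bar Q_\infty\to\bar Q_\lambda$ as $b\to\infty$. By \eqref{eq:unstable}, for large $b$ we can fix an integer $t$ such that $Q=N\bar Q_tN^\top$ satisfies
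\[
r_Q(K^\parallel)<1<r:=r_Q(K^\perp).
\]
Choose $B_s$ of full row rank with $B_0^\top B_0=\bar S(\bar Q_0)$ and $B_s^\top B_s=\bar S(\bar Q_s)-\bar S(\bar Q_{s-1})$ for $s\ge1$.

\paragraph*{Step 2: Message passing}
Consider the reference experiment
\begin{equation}\label{eq:ref}
\xi_0=\Theta N\bar K+bG,\qquad\xi_{s+1}=\lambda\Theta N\bar KB_s^\top+G_{s+1},
\end{equation}
with independent standard Gaussian noise. Together, $\xi_0,\dots,\xi_s$ form an observation with matrix $\bar Q_s$. Let $M_s$ be the function of $\xi_0,\dots,\xi_s$ that gives the posterior mean of $\Theta N$ in this experiment. It acts on each row as a softmax of an affine function. With $M_{-1}=0$, the procedure computes
\[
\hat V_s=(M_s-M_{s-1})B_s^+/\sqrt n\quad(s\le t),\qquad\xi_{s+1}=Y^0\hat V_s-\sqrt n\sum_{j<s}\hat V_jO_{js}\quad(s<t).
\]
Here $B_s^+$ is the pseudoinverse, and the constant matrices $O_{js}$ are chosen below. The entries of $\sqrt n\hat V_s$ are always bounded.

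By a \emph{run} we mean this computation with a deterministic value of $(\mu,\sigma)$. All runs use the same $\Theta$, $G$ and $Y^0$. Let $Z^0$ be the noise in $Y^0$. In a run, $\hat V_s$ is determined by $\Theta$, $G$ and $(Z^0\hat V_j)_{j<s}$. Given these, the compression of $Z^0$ to the orthogonal complement of $(\hat V_j)_{j<s}$ is distributed as that of an independent GOE matrix.

The \emph{ideal run} has $(\mu,\sigma)=(N\bar K,bI)$, under $\QQ$. We claim that its iterates agree with \eqref{eq:ref} up to Frobenius error $o(\sqrt n)$, in probability. Assume this for $\xi_0,\dots,\xi_s$. By the law of large numbers and orthogonality of martingale increments, $\hat V_0,\dots,\hat V_s$ are within $o(1)$ of their Gram--Schmidt orthonormalization $V_0,\dots,V_s$. Also $\Theta^\top V_s/\sqrt n\to RB_s^\top$. So the signal part of $Y^0V_s$ is $\lambda\Theta N\bar KB_s^\top+o(\sqrt n)$. The noise part is
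\[
Z^0V_s=\Big(I-\sum_{j<s}V_jV_j^\top\Big)Z^0V_s+\sum_{j<s}V_j(Z^0V_j)^\top V_s .
\]
The first term is a new standard Gaussian matrix $G_{s+1}$, up to an error bounded in probability. By induction, $Z^0V_j$ and $\sqrt nV_s$ are within $o(\sqrt n)$ of matrices with jointly i.i.d.\ rows of finite variance. So $(Z^0V_j)^\top V_s/\sqrt n$ converges to a constant, which we take as $O_{js}$. This proves the claim.

\paragraph*{Step 3: Centering}
Let $\hat V=[\hat V_0,\dots,\hat V_t]$, and let $m_i^\top$ be the rows of $M_tR^\top$. With a new GOE matrix $Z'$, the procedure computes
\[
\tilde Y=(I-\hat V\hat V^\top)(Y^0-Z')(I-\hat V\hat V^\top)+Z',\qquad F_i=\diag(m_i)^{1/2}.
\]
Let $\Pi^\perp$ be the exact projection onto the orthogonal complement of $\hat V$. In every run, under either hypothesis, $\tilde Z=\Pi^\perp(Z^0-Z')\Pi^\perp+Z'$ is a GOE matrix independent of $(\Theta,M_t)$. Moreover, $\tilde Y-\tilde Z$ has bounded rank.

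Let $\mathcal B$ be the event that $Y^0,Z^0,Z',G$ all have norm at most $c_1\sqrt n$. For a large constant $c_1$, it has probability $1-O(e^{-n})$. On $\mathcal B$, the quantities $\xi_s$, $M_s$, $\sqrt n\hat V$ and $(F_i)_i$ are $O(1)$-Lipschitz functions of $\xi_0$ in Frobenius norm.

Call a run under $\QQ$ \emph{close} if its parameters are within $2\delta$ of the ideal ones. Comparison with the ideal run shows that, on a single event of probability $1-o(1)$, all close runs satisfy
\[
\hat V^\top\hat V=I+O(\delta),\qquad\hat V\hat V^\top\Theta=M_tR^\top+O(\delta\sqrt n).
\]
On the same event, the averages over $i$ of the fixed polynomials in $(e_{\theta_i},m_i)$ used below are within $O(\delta)$ of their $\E_Q$ values. In particular, with $\Delta=\Theta-M_tR^\top$,
\begin{equation}\label{eq:recenter}
\tilde Y=\frac\lambda{\sqrt n}\Delta K\Delta^\top+\tilde Z+O(\delta\sqrt n)\qquad\text{in operator norm}.
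\end{equation}

\paragraph*{Step 4: The spectral matrix}
Let $A=r^{-2/3}\lambda K^\perp$. The procedure forms the symmetric block matrix
\[
\cH_{ij}=\frac{\tilde Y_{ij}}{\sqrt n}F_iAF_j-1\{i=j\}\,F_iA\Big(\frac1n\sum_lF_l^2\Big)AF_i .
\]
Let $\cX_{ij}=n^{-1/2}\tilde Z_{ij}F_iAF_j$. In a run, conditionally on $(\Theta,M_t)$, this matrix satisfies the hypotheses of Lemma~\ref{lem:spec}. The block-diagonal correction in $\cH$ is $\E\cX^2+O(1/n)$. By Lemma~\ref{lem:spec}(a) with $\cS=0$ and interlacing, with probability at least $1-e^{-\sqrt n}$,
\begin{equation}\label{eq:few}
\cH\text{ has boundedly many eigenvalues above }1+o(1).
\end{equation}

For a close run, \eqref{eq:recenter} gives $\cH=\cS^\parallel+\cS^\perp+\cX-\E\cX^2+O(\delta)$. Here $\cS^\bullet=\mathcal J(\lambda K^\bullet\otimes A)\mathcal J^\top$ for $\bullet\in\{\parallel,\perp\}$, and $\mathcal J$ has block rows $n^{-1/2}\Delta_i^\top\otimes F_i$. We have $\mathcal J^\top\mathcal J=\E_Q[C\otimes\diag(m)]+O(\delta)$. By \eqref{eq:split}, the nonzero eigenvalues of $\cS^\bullet$ are therefore those of a matrix within $O(\delta)$ of
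\[
T^\bullet=r^{-2/3}\lambda^2\,\E_Q[K^\bullet C\otimes K^\perp C].
\]
The same holds for $\cS^\parallel+\cS^\perp$ and $T^\parallel+T^\perp$.

By \eqref{eq:cs}, $T^\parallel$ has spectral radius at most $r^{-1/6}<1$. The matrix $T^\perp$ has the eigenvalue $r^{1/3}=:1+3\gamma$. So does $T^\parallel+T^\perp$, because $T^\parallel T^\perp=0$. For small $\delta$, it follows that
\[
\cS^\parallel\preceq I,\qquad\lambda_{\max}(\cS^\parallel+\cS^\perp)\ge1+2\gamma .
\]

The map $\cE$ sends the block-diagonal matrix $(F_iHF_i)_i$ to $(F_iH'F_i)_i+O(\delta\|H\|)$, where $H'=A\,\E_Q[CHC]A$. The map $H\mapsto H'$ has spectral radius $r^{-1/3}<1$, and $\cE(I)$ has the form $(F_iHF_i)_i+O(1/n)$. So $\|\cE^j(I)\|\le\gamma$ for a large fixed $j$ and all small $\delta$. Lemma~\ref{lem:spec} now gives a constant $\eta>0$ such that, for small enough $\delta$,
\begin{equation}\label{eq:gap}
\lambda_{\max}(\cH)\ge1+4\eta,\qquad\lambda_{\max}(\cH-\cS^\perp)\le1+\eta .
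\end{equation}
For each close run, the probability that the event of Step 3 holds and \eqref{eq:gap} fails is at most $2e^{-\sqrt n}$.

\paragraph*{Step 5: Dependent parameters}
Cover the possible values of $(\mu,\sigma)$ by a net of mesh $n^{-2}$ and size $n^{O(1)}$. On $\mathcal B$, the actual $\xi_s$, $(F_i)_i$ and $\cH$ are within $o(1)$ of those in the run at the nearest net point, and so is $\cS^\perp$ under $\QQ$. Take a union bound over the net. It shows that \eqref{eq:few} holds for the actual computation with probability $1-n^{O(1)}e^{-\sqrt n}$. It also shows that, outside an event of probability $o(1)$, the condition in (b) implies \eqref{eq:gap} up to $o(1)$.

\paragraph*{Step 6: The output}
For each of $\lceil\log n\rceil$ independent standard Gaussian vectors $g$, compute
\[
w=\mathsf s\big((\log n)^2(\cH-(1+3\eta)I)\big)g,\qquad w'=\frac{\tanh\|w\|}{\|w\|}\,w .
\]
Output the matrix $U'$ with rows $\sqrt n(F_iw'_i)^\top$. Then $\|U'\|_F\le\sqrt n$.

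Suppose \eqref{eq:gap} holds. With probability $1-o(1)$, some $g$ has inner product at least $1$ with a top unit eigenvector of $\cH$. For this $g$ we have $\|w'\|\ge\tanh\frac12$. Also, $w'$ is within $o(1)$ of the span of the eigenvectors with eigenvalue at least $1+2\eta$. Hence $\langle w',\cS^\perp w'\rangle\ge\eta/6$.

Since $K^\perp m_i=0$, this quadratic form equals $\lambda\tr(X^\top K^\perp XA)$, where $X=\Theta^\top U'/n$ is bounded. So $K^\perp X=(I-NR^\top)\prof(U')$ has norm at least a positive constant. The matrix $NR^\top$ averages over classes, and (b) follows.

\paragraph*{Step 7: Lightness}
It remains to check that all non-polynomial operations have light arguments. The matrix $\cH$ has norm $O(1+(\|Y^0\|+\|Z'\|)/\sqrt n)$, so it is light. By \eqref{eq:few}, the matrix applied to $g$ has bounded Frobenius norm, outside an event of probability $n^{O(1)}e^{-\sqrt n}$. Its operator norm is always at most $1$. So $w$ is light, and $w'$ is a block of $\tanh\left(\begin{smallmatrix}0&w\\w^\top&0\end{smallmatrix}\right)$.

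The arguments of $M_s$ and $F_i$ are affine functions of the rows of $\xi_0,\dots,\xi_t$. The rows of $\xi_0$ are clearly light. Fix a run in the net and an index $i$. Let $\hat V^{(i)}_s$ be the iterates obtained after setting row and column $i$ of $Y^0$ to zero.

On $\mathcal B$, induction gives $\|\hat V_s-\hat V_s^{(i)}\|_F=O(n^{-1/2})$. Indeed, row $i$ of each matrix is $O(n^{-1/2})$. The other rows of $\xi_{s+1}$ change by $O(1)$ in total, since $\|Y^0\|=O(\sqrt n)$. Thus row $i$ of $\xi_{s+1}$ equals row $i$ of $Z^0\hat V_s^{(i)}$, plus $O(1)$. The latter row is conditionally Gaussian with bounded variance. Its maximum over the net has $L^p$ norm $O(\sqrt{p+\log n})$. Outside $\mathcal B$, the row is $O(1+\|Y^0\|)$, which contributes $o(1)$ for $p\le n^{1/3}$. This proves (a). \qed

\end{document}
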